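# On the Implicit Model Error in Direct Data-Driven Predictive Control: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan and Pasqualetti state that the model implicit in direct data-driven predictive control is unbiased, and that its error obeys a tail bound of order $T^2/N$ for $N$ experiments of length $T$. We give a proof of a few lines in their setting: a single-input single-output linear system, $N\ge T$ independent experiments started at rest, and i.i.d. Gaussian inputs independent of the Gaussian process noise. The printed statement needs two corrections. First, its tail bound has a random right-hand side and is false if read literally at a fixed threshold. We prove it as a confidence bound, with the original constant, and deduce it from a bound that holds for each input matrix of full row rank. Second, the error always has conditional mean zero, but with noisy outputs its unconditional mean exists only for $N>T$. The tail bound takes one variance computation, Markov's inequality, and the fact that the smallest eigenvalue is at most the average eigenvalue.

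## I. Introduction

A direct data-driven controller optimizes over recorded trajectories, and in doing so it relies on a model that it never writes down. The main theorem of Krishnan and Pasqualetti [1, Theorem 2.2] quantifies the error of this implicit model, and supports their comparison of direct and indirect designs. Our aim is to prove this result with as little machinery as possible.

The system under study is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad x_0=0, \tag{1}
$$

with state $x_t\in\mathbb R^n$ and with scalar input and output. The data come from $N$ independent experiments. In each one, the inputs are i.i.d. $\mathcal N(0,\sigma_{\rm u})$ with variance $\sigma_{\rm u}>0$, and the noise vectors are i.i.d. $\mathcal N(0,\Omega_{\rm w})$ and independent of the inputs. The inputs $(u_0,\dots,u_{T-1})$ and outputs $(y_1,\dots,y_T)$ of experiment $k$ form the $k$-th columns of $U,Y\in\mathbb R^{T\times N}$.

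As in [1], we require $\Sigma_{\rm uu}^N=UU^\top/N$ to be invertible. This forces $N\ge T$, and it then holds almost surely.

**Contributions.** We obtain unbiasedness and the tail bound from a single computation with the inputs held fixed. The argument avoids the sample cross-covariance and the entrywise maximum used in [1], and thereby also closes a gap in that proof. It needs no concentration inequality and no lower bound on the spectrum of $\Sigma_{\rm uu}^N$.

We do not prove the statement of [1] word for word, because Lemma 2.3 shows that it is false in that form. We prove the confidence bound at which the argument of [1] aims, with the same constant and for every $N\ge T$, together with versions for a fixed threshold. We also prove unconditional unbiasedness in every case where the mean exists.

**Related work.** The only earlier proof of the theorem that we know of is the one in [1]. The link between direct designs and the least-squares multi-step predictor is studied in [2]. In [3], [4], the authors bound related least-squares errors from independent experiments using Gaussian matrix concentration. Their bounds depend more favorably on the confidence level, but require a minimum sample size. In [5], the authors compute the asymptotic error of multi-step predictors learned from one trajectory.

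Our ingredients are classical. Conditioning on the regressors to find the mean and variance of a least-squares estimator is the textbook Gauss–Markov computation, and we claim no novelty for it. It is the closest precedent for our proof, and it also underlies the random-design risk formula in [6, Theorem 1]. Our check that the mean exists uses the geometric argument behind the negative second moment identity [7, Lemma A.4]. What we add is the corrected statement, and the observation that one eigenvalue comparison turns the classical computation into exactly the constant of [1].

## II. Direct data-driven control

In this section we recall the implicit model, state the theorem, and explain how it relates to the printed one.

### A. The implicit model

Solving (1) gives $Y=\mathcal GU+V$. Here $\mathcal G$ is the lower triangular Toeplitz matrix with first column $(CB,CAB,\dots,CA^{T-1}B)$, and

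$$
V_{ik}=\sum_{t=0}^{i-1}CA^t\,w^{(k)}_{i-1-t}.
$$

Thus $V$ is independent of $U$, its columns are independent and centered, and

$$
\operatorname{Var}(V_{ik})=s_i:=\sum_{t=0}^{i-1}CA^t\Omega_{\rm w}(A^t)^\top C^\top\le s_T=:\sigma_{\rm w}. \tag{2}
$$

The direct design of [1] optimizes over the input-output pairs $(\mathbf u,YU^\dagger\mathbf u)$, where $U^\dagger=U^\top(UU^\top)^{-1}$. Its implicit model is therefore $YU^\dagger$, with error

$$
\Delta=YU^\dagger-\mathcal G=VU^\dagger .
$$

If $\sigma_{\rm w}=0$, then $\Delta=0$ almost surely and the claims of [1] are trivial. We assume $\sigma_{\rm w}>0$ from now on.

Denote the smallest and the average eigenvalue of $\Sigma_{\rm uu}^N$ by

$$
\lambda=\sigma_{\min}(\Sigma_{\rm uu}^N),\qquad
\widehat\sigma_{\rm u}=\frac1T\operatorname{tr}\Sigma_{\rm uu}^N=\frac1{NT}\sum_{j,k}U_{jk}^2 .
$$

The second quantity is the empirical variance of the input. From these definitions,

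$$
\lambda\le\widehat\sigma_{\rm u},\qquad \mathbb E[\widehat\sigma_{\rm u}]=\sigma_{\rm u}. \tag{3}
$$

### B. Error bounds

The assertions of [1, Theorem 2.2] are that $\mathbb E[\Delta]=0$ and

$$
\mathbb P\{\|\Delta\|_F\ge\epsilon\}\le b(\epsilon,\lambda),\qquad
b(\epsilon,\lambda):=\frac{T^2}{N\epsilon^2}\cdot\frac{\sigma_{\rm w}\sigma_{\rm u}}{\lambda^2}. \tag{4}
$$

Since $\lambda$ is random, (4) has to be interpreted. The argument in [1] seeks a tail bound at a deterministic level, and then evaluates it at the level $\lambda\epsilon/T$. This substitution is legitimate when $\lambda\epsilon$ is deterministic, that is, when $\epsilon$ is chosen to make $b(\epsilon,\lambda)$ equal a prescribed number $\delta$. Part (iii) below is (4) in this sense. Part (ii) contains (4) for each fixed input matrix, with the input variance taken to be the empirical one.

**Theorem 2.1 (Implicit model).** *In the setting above, let $N\ge T$.*

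*(i) We have $\mathbb E[\Delta\mid U]=0$. The mean $\mathbb E[\Delta]$ exists if and only if $N>T$, and it is then zero.*

*(ii) For every $U$ of full row rank and every $\epsilon>0$,*

$$
\mathbb P\{\|\Delta\|_F\ge\epsilon\mid U\}
\le\frac{T^2}{N\epsilon^2}\cdot\frac{\sigma_{\rm w}}{\lambda}
\le\frac{T^2}{N\epsilon^2}\cdot\frac{\sigma_{\rm w}\widehat\sigma_{\rm u}}{\lambda^2}.
$$

*(iii) For $\delta>0$, let $\epsilon_\delta=\dfrac{T}{\lambda}\sqrt{\dfrac{\sigma_{\rm w}\sigma_{\rm u}}{N\delta}}$. Then*

$$
\mathbb P\{\|\Delta\|_F\ge\epsilon_\delta\}
\le\frac{T^2}{N\epsilon_\delta^2}\cdot\frac{\sigma_{\rm w}\sigma_{\rm u}}{\sigma^2_{\min}(\Sigma^N_{\rm uu})}=\delta. \qquad\square
$$

The proof is in Appendix A. The theorem also yields the following readings of (4), which keep both a fixed threshold and the population variance $\sigma_{\rm u}$.

**Corollary 2.2 (Fixed thresholds).** *Let $N\ge T$, and let $\epsilon>0$ be deterministic.*

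*(a) For every $\ell>0$, we have $\mathbb P\{\|\Delta\|_F\ge\epsilon,\ \lambda\ge\ell\}\le b(\epsilon,\ell)$.*

*(b) On the event $\{\lambda\le\sigma_{\rm u}\}$, we have $\mathbb P\{\|\Delta\|_F\ge\epsilon\mid U\}\le b(\epsilon,\lambda)$.*

*(c) We have $\mathbb P\{\|\Delta\|_F\ge\epsilon\}\le\mathbb E[b(\epsilon,\lambda)]$.* $\square$

The proof is in Appendix B. Two readings of (4) remain: the literal one, and (b) without the restriction on $\lambda$. Neither is true.

**Lemma 2.3 (Limits of the printed bound).**

*(a) For every $N\ge T$ and every deterministic $\epsilon>0$, inequality (4) fails on a set of matrices $U$ of positive probability.*

*(b) For $T=1$ and every $N$, there is a deterministic $\epsilon>0$ such that $\mathbb P\{\|\Delta\|_F\ge\epsilon\mid U\}>b(\epsilon,\lambda)$ with positive probability.* $\square$

The proof is in Appendix C.

## III. A comparison of the proofs

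The proof of the tail bound in [1] proceeds in five steps:

1. Factor $\Delta$ into $VU^\top/N$ and $(\Sigma_{\rm uu}^N)^{-1}$, and separate the factors by a norm inequality.
2. Bound the Frobenius norm of the first factor through its largest entry.
3. Compute the variance of an entry, which is a sum of products of random variables.
4. Apply Chebyshev's inequality to that entry.
5. Use the resulting bound for the largest of the $T^2$ entries.

The last step is not valid. It asserts that

$$
\mathbb P\{\|VU^\top/N\|_{\max}\ge a\}\le\frac{\sigma_{\rm w}\sigma_{\rm u}}{Na^2}.
$$

Take $n=1$, $A=0$, $B=C=\Omega_{\rm w}=\sigma_{\rm u}=1$, $T=3$ and $a=2/\sqrt N$. The right-hand side is $1/4$. By the central limit theorem, the nine entries of $VU^\top/\sqrt N$ converge jointly to independent copies of a standard normal variable $Z$. The left-hand side thus tends to $1-\mathbb P\{|Z|<2\}^9\approx0.34$. A union bound repairs the step, but it changes $T^2$ to $T^4$ in the conclusion.

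Our proof works with $\Delta$ itself, so steps 1, 2 and 5 disappear. Once $U$ is fixed, each entry of $\Delta$ is a linear combination of independent noise terms, and its mean and variance can be read off together. We add the variances before passing to probabilities, so no maximum arises.

The standard random-design analyses need more information about the inputs than we do. Those in [3], [4] bound the smallest singular value of a random regressor matrix from below. The expected-risk route of [6] requires $\mathbb E[\operatorname{tr}(\Sigma_{\rm uu}^N)^{-1}]$, which is infinite here for $N\in\{T,T+1\}$. We average over $U$ only after choosing the threshold, and the only quantity left to average is $\widehat\sigma_{\rm u}$.

Consequently, Gaussianity plays no role in parts (ii) and (iii) of Theorem 2.1, or in conditional unbiasedness. These statements hold under the following two conditions:

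- $V$ is independent of $U$ and has independent centered columns, with entry variances at most $\sigma_{\rm w}$.
- $U$ has full row rank almost surely, and $\mathbb E[\widehat\sigma_{\rm u}]=\sigma_{\rm u}$.

## IV. Concluding remarks

Once its random right-hand side is properly interpreted, the tail bound of [1] follows from the variance of a weighted sum of independent variables. The rate $T^2/N$ and the constant are unchanged for all $N\ge T$, and the implicit model is unconditionally unbiased for all $N>T$. Our argument relies on independent experiments whose inputs are independent of the noise. It makes no claim about closed-loop data, overlapping windows of one trajectory, or the indirect design of [1].

## Appendix

### A. Proof of Theorem 2.1

Fix $U$ of full row rank. By independence, this does not change the law of $V$. Let $c=U^\dagger e_j$, so that $\Delta_{ij}=\sum_kc_kV_{ik}$ and $\|c\|^2=e_j^\top(UU^\top)^{-1}e_j\le1/(N\lambda)$. The variables $V_{i1},\dots,V_{iN}$ are independent and centered, so (2) gives

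$$
\mathbb E[\Delta_{ij}\mid U]=0,\qquad
\mathbb E[\Delta_{ij}^2\mid U]=s_i\|c\|^2\le\frac{\sigma_{\rm w}}{N\lambda}. \tag{5}
$$

Sum over the $T^2$ entries and apply Markov's inequality to $\|\Delta\|_F^2$. This gives the first inequality in (ii), and $\lambda\le\widehat\sigma_{\rm u}$ gives the second.

Since $\epsilon_\delta$ depends only on $U$, we may use it in (ii), which then reads

$$
\mathbb P\{\|\Delta\|_F\ge\epsilon_\delta\mid U\}\le\delta\,\widehat\sigma_{\rm u}/\sigma_{\rm u}.
$$

Taking expectations and using (3) proves (iii).

By (5), $\mathbb E[\Delta]=0$ whenever this mean exists. It remains to decide when it does, a point that [1] does not address. Let $H$ be the span of the rows of $U$ other than row $j$, and let $q$ be the component of row $j$ orthogonal to $H$. The vector $c$ lies in the row space of $U$ and satisfies $Uc=e_j$, so $c=q/\|q\|^2$. Given $U$, the entry $\Delta_{ij}$ is therefore $\mathcal N(0,s_i/\|q\|^2)$, and

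$$
\mathbb E\big[\,|\Delta_{ij}|\,\big|\,U\big]=\sqrt{2s_i/\pi}\;\|q\|^{-1}.
$$

Given the other rows, $q/\sqrt{\sigma_{\rm u}}$ is a standard Gaussian vector in $H^\perp$, which has dimension $N-T+1$. Its norm has density proportional to $r^{N-T}e^{-r^2/2}$ on $(0,\infty)$. Hence $\mathbb E\|q\|^{-1}<\infty$ exactly when $N>T$. Since $s_T=\sigma_{\rm w}>0$, this proves (i). $\blacksquare$

### B. Proof of Corollary 2.2

(a) Take $\delta=b(\epsilon,\ell)$ in Theorem 2.1(iii). Then $\epsilon_\delta=\epsilon\ell/\lambda$, which is at most $\epsilon$ on $\{\lambda\ge\ell\}$.

(b) If $\lambda\le\sigma_{\rm u}$, then $1/\lambda\le\sigma_{\rm u}/\lambda^2$. Apply the first inequality in Theorem 2.1(ii).

(c) By (3), $\mathbb E[\lambda]\le\sigma_{\rm u}$. Applying Jensen's inequality twice, with infinite values allowed, gives

$$
\mathbb E[\lambda^{-2}]\ge\big(\mathbb E[\lambda^{-1}]\big)^2\ge\mathbb E[\lambda^{-1}]/\sigma_{\rm u}.
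$$

The claim follows by taking expectations in the first inequality of Theorem 2.1(ii). $\blacksquare$

### C. Proof of Lemma 2.3

(a) Given $U$, the entry $\Delta_{TT}$ is a nondegenerate Gaussian variable. The left-hand side of (4) is thus a positive constant. For every $M>0$, the set $\{U:\lambda>M\}$ is open and nonempty, so it has positive Gaussian measure. For large $M$, the value $b(\epsilon,\lambda)$ is below that constant throughout this set.

(b) For $T=1$, the conditional law of $\Delta$ is $\mathcal N(0,\sigma_{\rm w}/(N\lambda))$. Let $\epsilon^2=\sigma_{\rm w}/(10N\sigma_{\rm u})$ and $\rho=\lambda/\sigma_{\rm u}$. The event $\{8\le\rho\le10\}$ has positive probability. On this event, with $Z$ standard normal,

$$
\mathbb P\{|\Delta|\ge\epsilon\mid U\}\ge\mathbb P\{|Z|\ge1\}>0.3>\frac{10}{64}\ge\frac{10}{\rho^2}=b(\epsilon,\lambda). \qquad\blacksquare
$$
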